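\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Spanning Tree Lower Bound\\ for Sum Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Decomposable and complete Sum Product Networks (D\&C SPNs) are generative models in which every marginal can be computed efficiently. Martens and Medabalimi proved that not every distribution with tractable marginals has a small network of this kind: approximating the uniform distribution on the spanning trees of the complete graph $K_m$ arbitrarily well requires size at least $2^{m/30240}$, for all $m \geq 20$. Their proof uses a compactness argument, an extremal bound on the number of triangles in a graph, and a random walk that samples uniform spanning trees.

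We give a short, self-contained proof that needs none of these tools. Its main step is to pair up the three-edge paths obtained by deleting opposite edges of a four-cycle, after which the bound follows by counting sequences of distinct vertices. The same argument improves the bound to $2^{m/1120}$ and allows an explicit approximation error.
\end{abstract}

\section{Introduction}

A Sum Product Network (SPN) \citep{poon2011} represents an unnormalized density by a circuit of products and non-negatively weighted sums. Under two structural conditions, decomposability and completeness (``D\&C''), one pass through the circuit yields any desired marginal. It is natural to ask about the converse: does every distribution with tractable marginals have a small D\&C SPN?

\citet{mm2014} showed that the answer is no. The marginals of the uniform distribution on the spanning trees of $K_m$ can be computed with the Matrix Tree Theorem, yet their main result (Theorem 37 of their paper) says that D\&C SPNs of any depth need size exponential in $m$ to compute this distribution, even in the limit. \citet{zhang2020} used this result to separate SPNs from determinantal point processes, and \citet{sharir2018} adapted its proof to triangle-free graphs.

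The original proof, which is the only one we know of, has four stages. The output of the network is written as a sum of products $gh$, where $g$ reads a set of ``red'' edges and $h$ reads the remaining ``blue'' ones. This form is shown to survive limits, by repeated passage to subsequences. A theorem of \citet{fisher1989} is used to find many two-colored triangles, each of which constrains the trees on which $gh$ is positive. Finally, an analysis of the random walk of \citet{aldous1990} shows that a uniform spanning tree is unlikely to satisfy all of these constraints.

In this paper we keep the first stage, with a shorter proof, and replace the other three as follows.
\begin{itemize}
\item We take no limits. We fix one sufficiently accurate network and consider the trees on which a given product is large.
\item We use four-cycles in place of triangles. Any red edge and any blue edge disjoint from it are opposite sides of a four-cycle. Counting constraints therefore comes down to multiplying the number of red edges by the number of blue edges, with no information needed about how the colors are arranged.
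\item We neither sample nor count spanning trees. We only use the fact that every sequence of distinct vertices extends to a Hamiltonian path.
\end{itemize}

Several of our ingredients come from earlier work. The overall plan, the use of two-colored cycles as constraints on a product, and the idea of cutting a sequence of vertices into short blocks are all taken from \citet{mm2014}. Cycles split between two factors already appear in the bound of \citet{jerrum1982} for the directed spanning tree polynomial \citep[see also][]{cdgm2022}, whose argument depends on the orientation of the edges. Two-colored triangles appear in the work of \citet{jukna2002} on triangle-freeness. \citet{jukna2019} use four-cycles with two adjacent edges of each color in their $2^{\Omega(\sqrt{m})}$ bound for monotone circuits computing the undirected spanning tree polynomial, which proceeds through star factors and hypergeometric tail estimates. To our knowledge, the pairing along opposite edges (Lemma \ref{lem:paths}) and the resulting proof are new.

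In Section \ref{sec:defs} we recall the necessary definitions.

In Section \ref{sec:lb} we state the lower bound and derive it from three lemmas. These are proved in Appendix \ref{app:proofs}, without appeal to any outside result.

\section{Definitions and Notation}
\label{sec:defs}

\subsection{Decomposable and complete SPNs}

We use the model of \citet{mm2014}, with variables $x = (x_1, \dots, x_n)$ taking values in $\{0,1\}$.

An \emph{SPN} $\Phi$ is a directed acyclic graph with a single output node, called the root. Each leaf computes a non-negative constant or an arbitrary non-negative function of one variable. Every other node is either a \emph{product node}, which multiplies the outputs of its children, or a \emph{sum node}, which adds them with non-negative weights. Depth, fan-in and fan-out are unrestricted, and the \emph{size} of $\Phi$ is its number of nodes. We write $q_u$ for the function of $x$ computed at node $u$, and $q_\Phi$ for the one computed at the root.

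The \emph{dependency-scope} $x_u$ of a node $u$ is the set of variables read by the leaves at or below $u$. We say that $\Phi$ is \emph{decomposable} if the children of each product node have pairwise disjoint dependency-scopes, and \emph{complete} if the children of each sum node have equal dependency-scopes. A \emph{D\&C SPN} has both properties.

\subsection{The spanning tree distribution}

Let $K_m$ be the complete graph on $[m] = \{1, \dots, m\}$, and let $n = \binom{m}{2}$. We identify the $n$ variables with the edges of $K_m$, and a value of $x$ with the graph formed by the edges set to $1$. Define $d(x) = 1$ if $x$ is a spanning tree of $K_m$, and $d(x) = 0$ otherwise. Up to a constant factor, $d$ is the density of the uniform distribution on spanning trees.

\section{The Lower Bound for Spanning Trees}
\label{sec:lb}

\subsection{Main result}

We prove the following quantitative form of the lower bound. The factor $\lambda$ makes the normalization of $d$ irrelevant.

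\begin{theorem}
\label{thm:main}
Let $m \geq 20$, and let $\Phi$ be a D\&C SPN of size at most $s$. Suppose that for some $\lambda > 0$ the function $q = \lambda q_\Phi$ satisfies
\begin{align}
\label{eqn:approx}
|q(x) - d(x)| \leq \frac{1}{4s^2} \qquad \text{for all } x \in \{0,1\}^n.
\end{align}
Then $s \geq 2^{m/1120}$.
\end{theorem}

If the outputs of a sequence of networks of size at most $s$ converge pointwise to $d/\lambda$, then some network in the sequence satisfies eqn.~\ref{eqn:approx}, because $\{0,1\}^n$ is finite. The original theorem is thus an immediate consequence.

\begin{corollary}[Theorem 37 of \citealp{mm2014}]
Let $m \geq 20$. If $d$, or a positive multiple of it, is the pointwise limit of the outputs of D\&C SPNs of size at most $s$, each with its own leaf functions, then $s \geq 2^{m/30240}$.
\end{corollary}

For the rest of this section we fix $m$, $\Phi$, $s$ and $q$ as in Theorem \ref{thm:main}. Every edge $e$ lies in some spanning tree $T$, and eqn.~\ref{eqn:approx} gives $q(T) \geq 3/4$ and $q(T \setminus \{e\}) \leq 1/4$. So the dependency-scope of the root contains all $n$ variables, and in particular $s \geq 2$.

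The proof has two steps. We first use $\Phi$ to cover the spanning trees by at most $s$ families of a restricted kind, and then show that any such cover needs exponentially many families.

\subsection{From networks to families of trees}

We begin with a standard decomposition, which goes back to \citet{hyafil1979} and \citet{valiant1980}. Versions close to ours are given by \citet{raz2011}, \citet{mm2014} and \citet{yehudayoff2019}. Call a red/blue coloring of the edges of $K_m$ \emph{balanced} if each color is used on at least $n/3$ edges.

\begin{lemma}
\label{lem:decomp}
We can write $q = \sum_{i=1}^k g_i h_i$ with $k \leq s$, where for each $i$ there is a balanced coloring such that $g_i$ is a non-negative function of the red variables and $h_i$ is a non-negative function of the blue variables.
\end{lemma}

If one of these products is large on two trees, then it cannot be very small on the graph that takes its red edges from the first tree and its blue edges from the second. That graph must then be a tree as well. The next definition and lemma make this precise.

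\begin{definition}
A family $\mathcal{T}$ of spanning trees of $K_m$ is \emph{compatible} if there is a balanced coloring such that, for all $T, T' \in \mathcal{T}$, the red edges of $T$ together with the blue edges of $T'$ form a spanning tree.
\end{definition}

\begin{lemma}
\label{lem:cover}
There are compatible families $\mathcal{T}_1, \dots, \mathcal{T}_k$, with $k \leq s$, which together contain every spanning tree of $K_m$.
\end{lemma}

\subsection{A lower bound on the number of families}
\label{sec:count}

Consider a four-cycle in which a red edge is opposite a blue edge. Deleting one or the other of these edges leaves two different paths. A compatible family cannot use both paths, even in different trees, since combining those trees would restore the cycle. This rules out a constant fraction of all three-edge paths.

\begin{lemma}
\label{lem:paths}
Let $\mathcal{T}$ be a compatible family, and let $W(\mathcal{T}) \subseteq [m]^4$ be the set of quadruples of distinct vertices which, in the given order, form a path in some tree of $\mathcal{T}$. Then $|W(\mathcal{T})| \leq \frac{4}{5} m^4$.
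\end{lemma}

It remains to apply this bound to many disjoint paths at once.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t = \lfloor m/160 \rfloor$, and let $N$ be the number of sequences of $4t$ distinct vertices. There are at least $m - 4t \geq \frac{39}{40}m$ choices for each entry, and $(\frac{39}{40})^4 \geq \frac{9}{10}$, so $N \geq (\frac{9}{10} m^4)^t$.

Each such sequence extends to a Hamiltonian path of $K_m$. This path is a spanning tree, so it belongs to one of the families $\mathcal{T}_i$ of Lemma \ref{lem:cover}. If we cut the sequence into $t$ consecutive blocks of four, every block then lies in $W(\mathcal{T}_i)$. By Lemma \ref{lem:paths},
\begin{align*}
\left( \tfrac{9}{10} m^4 \right)^t \;\leq\; N \;\leq\; \sum_{i=1}^k |W(\mathcal{T}_i)|^t \;\leq\; s \left( \tfrac{4}{5} m^4 \right)^t .
\end{align*}
Hence $s \geq (9/8)^t$, a bound that is trivial when $t = 0$. Since $(9/8)^6 > 2$ and $s \geq 2$, we conclude that $s^7 \geq 2^{t+1} \geq 2^{m/160}$, which gives $s \geq 2^{m/1120}$.
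\end{proof}

\section{Discussion and future directions}

The proof uses very little about spanning trees. Lemma \ref{lem:paths} needs only that they contain no four-cycle, and the final count needs only that they include the Hamiltonian paths. In particular, we bypass Lemma 41 of \citet{mm2014}, which bounds the fraction of \emph{all} spanning trees on which one product can be positive. That statement is where the random walk was used, and the lower bound does not require it.

Our argument leaves two questions unanswered.
\begin{itemize}
\item Is there an equally short proof of an exponential bound for networks that are only within a small constant total variation distance of the spanning tree distribution?
\item What is the best possible exponent? Our constants were chosen to keep the arithmetic simple.
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:lb}}
\label{app:proofs}

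\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Call a node $u$ \emph{large} if $|x_u| \geq n/3$, and \emph{minimal} if it is large but has no large child. Leaves are not large, and by completeness the children of a large sum node are large, so every minimal node $v$ is a product node. Select children of $v$ one at a time until the union $y_v$ of their dependency-scopes has size at least $n/3$. Each child contributes fewer than $n/3$ variables, so $|y_v| < 2n/3$. Let $g_v$ be the product of the outputs of the selected children.

We claim that for every large node $u$, the function $q_u$ is a sum of terms $g_v h$, in each of which $v$ is minimal, $y_v \subseteq x_u$, and $h$ is a non-negative function of $x_u \setminus y_v$. This follows by induction from the bottom of the network.
\begin{itemize}
\item If $u$ is minimal, take $v = u$ and let $h$ be the product of the unselected children. By decomposability, $h$ does not involve $y_u$.
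\item If $u$ is a sum node, its children are large and have dependency-scope $x_u$. Add their expressions, absorbing the weights into the factors $h$.
\item If $u$ is a product node with a large child $u'$, take the expression for $q_{u'}$ and multiply each $h$ by the outputs of the other children. By decomposability, these involve no variable of $x_{u'}$, and hence none of $y_v$.
\end{itemize}
Apply the claim to the root, collect the terms that have the same $v$, and absorb $\lambda$ into the second factors. This leaves at most one product for each node $v$, and coloring $y_v$ red and all other edges blue gives its balanced coloring.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $p_i = g_i h_i$ be the terms given by Lemma \ref{lem:decomp}, so that $0 \leq p_i \leq q \leq 5/4$. Let $\mathcal{T}_i$ be the family of spanning trees $T$ with $p_i(T) \geq 3/(4s)$. Every spanning tree has $q(T) \geq 3/4$, and so belongs to some $\mathcal{T}_i$.

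To see that $\mathcal{T}_i$ is compatible, use the coloring of the $i$-th term and take $T, T' \in \mathcal{T}_i$. Let $X$ consist of the red edges of $T$ and the blue edges of $T'$, and let $X'$ consist of the red edges of $T'$ and the blue edges of $T$. We have the usual cut-and-paste identity
\begin{align*}
p_i(X)\, p_i(X') = g_i(T) h_i(T') \, g_i(T') h_i(T) = p_i(T)\, p_i(T') .
\end{align*}
Since $p_i(X') \leq 5/4$, it follows that
\begin{align*}
q(X) \geq p_i(X) \geq \frac{4}{5} \left( \frac{3}{4s} \right)^2 = \frac{9}{20 s^2} > \frac{1}{4s^2}.
\end{align*}
By eqn.~\ref{eqn:approx} we cannot have $d(X) = 0$, so $X$ is a spanning tree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:paths}]
Write $W = W(\mathcal{T})$, fix a balanced coloring for which $\mathcal{T}$ is compatible, and let $r$ be the number of red edges. For each ordered pair $(a,b)$ forming a red edge and each ordered pair $(a',b')$ forming a blue edge, consider the two quadruples
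\begin{align*}
(b', a, b, a') \qquad \text{and} \qquad (b, a', b', a).
\end{align*}
This gives $4r(n-r)$ pairs of quadruples. No quadruple occurs twice, because the color of its middle edge tells us which of the two forms it has, and then $a, b, a', b'$ can be read off.

At least one quadruple in each pair lies outside $W$. Otherwise the four vertices are distinct, the first path lies in some $T \in \mathcal{T}$, and the second lies in some $T' \in \mathcal{T}$. Then $ab$ is a red edge of $T$ and $a'b'$ is a blue edge of $T'$, while $ba'$ and $b'a$ belong to both trees. Whatever the colors of these last two edges, the red edges of $T$ and the blue edges of $T'$ together contain the cycle $ab,\, ba',\, a'b',\, b'a$. This contradicts compatibility.

Using $n/3 \leq r \leq 2n/3$ and $m \geq 20$, we obtain
\[
m^4 - |W| \;\geq\; 4r(n-r) \;\geq\; \frac{8}{9} n^2 \;=\; \frac{2}{9} m^2 (m-1)^2 \;\geq\; \frac{2}{9} \left( \frac{19}{20} \right)^2 m^4 \;>\; \frac{m^4}{5}. \qedhere
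\]
\end{proof}

\end{document}
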